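# Optimal edge-clusterings of complete hypergraphs and a spectral form of Gyárfás' theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolla proposed to classify the edges of a hypergraph by giving each edge-cluster its own Euclidean representation. A cluster of dimension $d$ costs the sum of its $d$ smallest Laplacian eigenvalues. We ask how small the total cost can be on the complete $r$-uniform hypergraph on $n$ vertices, $r\ge3$, which has no structure to discover. For $r$ clusters of dimension 2 the minimum is $1-1/r$ for every $n>r$. This extends the Laplacian spread theorem from graphs to all uniformities, and it is a sharp quantitative form of Gyárfás' theorem that one of the clusters is connected. For $r$ clusters of fixed dimensions $d_i\ge2$ and sufficiently large $n$, the minimum is exactly $(1-1/r)\prod_i(d_i-1)$, and we describe all optimal clusterings. For fewer clusters, and for the complete non-uniform hypergraph, we find the minimum asymptotically as $n\to\infty$, the other parameters being fixed.

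## 1. Introduction

Of a graph and its complement at least one is connected. In terms of Fiedler's algebraic connectivity [5] more is true: the algebraic connectivities of the two graphs add up to at least 1. This *Laplacian spread theorem* was conjectured in [11] and [12] and proved by Einollahzadeh and Karkhaneei [4]. See [10] for another proof and [3] for further inequalities of this type. The statement about connectedness was extended to hypergraphs by Gyárfás [7] (see also [6]): if the edges of the complete $r$-uniform hypergraph $K_n^r$ are divided into $r$ classes, then one class is connected on all $n$ vertices. To our knowledge no spectral form of this theorem is known for $r\ge3$.

Such a form is what one needs in order to evaluate the classification method of Bolla [2, Section 5]. There the edges of a hypergraph $H$ are divided into *edge-clusters* $H_1,\dots,H_k$, all on the same vertex set, and $H_i$ is represented in dimension $d_i$. Apart from a penalty depending only on the dimensions, the function to be minimized is

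$$\sum_{i=1}^k\ \sum_{j=1}^{d_i}\lambda_j(H_i),$$

where $0=\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the hypergraph Laplacian of [2]. An iteration leading to a local minimum is given in [2]. To judge whether the value reached is small, one should know the global minimum on a complete hypergraph. This is the question we study.

Theorem 3.1 states that for $n\ge r\ge3$ any $r$ edge-clusters of $K_n^r$ satisfy

$$\lambda_2(H_1)+\cdots+\lambda_2(H_r)\ \ge\ 1-\frac1r,$$

and that the bound is attained for every $n>r$. For graphs the Laplacian of [2] is half the usual one, so the same inequality with $r=2$ is the Laplacian spread theorem. Connectedness alone, combined with the estimates of [2, Section 3], would give only a bound tending to 0 as $n$ grows.

By Theorem 3.2, for fixed $k\le r$ and fixed dimensions $d_i\ge2$ the minimal cost is

$$\Bigl(1-\frac1r+o(1)\Bigr)\binom n{r-k}\prod_{i=1}^k(d_i-1)\qquad(n\to\infty).$$

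Theorem 3.3 shows that for $k=r\ge3$ the error term is zero once $n$ is large enough, and it lists the optimal clusterings. In each of them a single cluster carries the whole cost. The proof gives no explicit threshold for $n$, and the exact minimum for small $n$ remains open when some $d_i>2$.

Section 5 treats the complete non-uniform hypergraph, which models independent binary variables. Section 6 gives examples showing the limits of the theorems, and relates the open range of $n$ to Brouwer's inequality.

## 2. Edge-clusterings and their representations

Let $V$ be a set of $n$ vertices, and let $X=(x_v)_{v\in V}$ be a system of points in a Euclidean space. For non-empty $e\subseteq V$ let $\bar x(e)$ be the mean of the points $x_v$, $v\in e$. As in [2], the *variance* of $e$ is

$$L(e,X)=\sum_{v\in e}\|x_v-\bar x(e)\|^2=\frac1{|e|}\sum_{\{u,v\}\subseteq e}\|x_u-x_v\|^2=\min_c\sum_{v\in e}\|x_v-c\|^2. \tag{2.1}$$

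The last expression is monotone in $e$, and so

$$\tfrac12\|x_u-x_v\|^2\le L(e,X)\le\sum_{w\in e}\|x_w\|^2\qquad(u,v\in e). \tag{2.2}$$

Throughout, $\rho:=1-1/r$, and $C+w$ stands for $C\cup\{w\}$. If $|C|=r-1$ and $w\notin C$, then

$$L(C+w,X)=L(C,X)+\rho\,\|x_w-\bar x(C)\|^2. \tag{2.3}$$

The *Laplacian* $B(H)$ of $H=(V,E)$ is the matrix of the quadratic form $\sum_{e\in E}L(e,x)$, $x\in\mathbb R^V$. Its eigenvalues are $0=\lambda_1(H)\le\cdots\le\lambda_n(H)$. One coordinate of an optimal $d$-dimensional representation can be taken constant. We discard it and work with $a=d-1$ in place of $d$.

**Definition 2.1.** Let $1\le a\le n-1$. A *reduced representation of dimension $a$* is a system of points $x_v\in\mathbb R^a$ with $\sum_vx_v=0$ and $\sum_vx_vx_v^{\mathrm T}=I_a$.

Its Gram matrix is the orthogonal projection onto the span of the $a$ coordinate functions. Hence $\|x_v\|\le1$ and $\|x_u-x_v\|^2\le2$. Moreover $\sum_v\|x_v\|^2=a$, and

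$$\sum_{v\in V}(x_v-c)(x_v-c)^{\mathrm T}=I_a+n\,cc^{\mathrm T}\qquad(c\in\mathbb R^a). \tag{2.4}$$

By the Representation Theorem [2, Theorem 2.2],

$$\Lambda_a(H):=\sum_{j=1}^{a+1}\lambda_j(H)=\min_X\sum_{e\in E}L(e,X), \tag{2.5}$$

where $X$ runs over the reduced representations of dimension $a$.

**Definition 2.2.** A *$k$-clustering* of $H=(V,E)$ consists of hypergraphs $H_i=(V,E_i)$, $i=1,\dots,k$, where the $E_i$ are disjoint, possibly empty, and have union $E$. Given integers $1\le a_i\le n-1$, its *cost* is $\sum_i\Lambda_{a_i}(H_i)$. The minimal cost is denoted by $Q(H;a_1,\dots,a_k)$.

We write $A:=a_1\cdots a_k$ and $\sigma:=a_1+\cdots+a_k$. When the representations are fixed, it is best to put each edge into a cluster where its variance is least. Therefore

$$Q(H;a_1,\dots,a_k)=\min_{X_1,\dots,X_k}\Phi,\qquad\Phi:=\sum_{e\in E}\min_iL(e,X_i), \tag{2.6}$$

where $X_i=(x^i_v)$ is a reduced representation of dimension $a_i$.

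Let $S\subset V$ and $|S|=a$. The functions with sum zero that are constant outside $S$ form a space of dimension $a$. An orthonormal basis of this space gives a reduced representation, which we say *isolates* $S$. Computing the projection onto this space gives

$$\|x_u-x_w\|^2=1+\frac1{n-a}\qquad(u\in S,\ w\notin S). \tag{2.7}$$

Conversely, if a reduced representation of dimension $a$ is constant outside a set $S$ with $|S|\le a$, then $|S|=a$ and the representation isolates $S$.

**Proposition 2.3.** *Let $n\ge r\ge3$ and $n>\sigma$, and put $Q=Q(K_n^r;a_1,\dots,a_k)$.*

(i) *If $k>r$, then $Q=0$.*

(ii) *If $k=r$, then $Q\le\rho A$.*

(iii) *If $k<r$, then $Q\le(\rho A+O(1/n))\binom n{r-k}$ for fixed $r,a_1,\dots,a_k$.*

**Proof.** Take disjoint sets $S_i$ of sizes $a_i$, and let $X_i$ isolate $S_i$. Only edges meeting every $S_i$ contribute to $\Phi$. This proves (i).

For (iii), there are $A\binom{n-\sigma}{r-k}$ edges meeting every $S_i$ exactly once. By (2.3) and (2.7) each contributes $\rho+O(1/n)$. The other $O(n^{r-k-1})$ edges meeting every $S_i$ contribute at most $r$ each.

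For (ii), replace $X_r$ by a reduced representation $X$ of dimension $a_r$ that vanishes on $S=S_1\cup\cdots\cup S_{r-1}$. One exists because $|V\setminus S|>a_r$. An edge meeting all of $S_1,\dots,S_{r-1}$ either lies in $S$ and has variance 0, or has exactly one vertex $w$ outside $S$ and has variance $\rho\|x_w\|^2$. These variances add up to

$$a_1\cdots a_{r-1}\,\rho\sum_{w\notin S}\|x_w\|^2=\rho A.\qquad\square \tag{2.8}$$

## 3. The minimal cost of complete uniform hypergraphs

We begin with clusters of dimension $d_i=2$, that is, $a_i=1$.

**Theorem 3.1.** *Let $n\ge r\ge3$. Every $r$-clustering of $K_n^r$ satisfies*

$$\sum_{i=1}^r\lambda_2(H_i)\ge1-\frac1r. \tag{3.1}$$

*For every $n>r$ there is an $r$-clustering with equality.*

Since $\lambda_2(H_i)>0$ exactly when $H_i$ is connected, (3.1) contains Gyárfás' theorem. With $r+1$ clusters and $n>r+1$ the sum can vanish, by Proposition 2.3(i). The sum in (3.1) cannot be replaced by its largest term (Example 6.2).

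In higher dimensions the constructions of Proposition 2.3 are asymptotically optimal.

**Theorem 3.2.** *Fix $r\ge3$, $1\le k\le r$ and positive integers $a_1,\dots,a_k$. As $n\to\infty$,*

$$Q(K_n^r;a_1,\dots,a_k)=\Bigl(1-\frac1r+o(1)\Bigr)\,a_1\cdots a_k\binom n{r-k}. \tag{3.2}$$

Thus each additional cluster, up to the $r$th, lowers the minimal cost by a factor of order $n$. A large drop in the cost is therefore not in itself evidence of structure. For $k=r$ we can remove the error term.

**Theorem 3.3.** *For $r\ge3$ and positive integers $a_1,\dots,a_r$ there is an $n_0$ such that for all $n\ge n_0$*

$$Q(K_n^r;a_1,\dots,a_r)=\Bigl(1-\frac1r\Bigr)\,a_1\cdots a_r. \tag{3.3}$$

*For these $n$, an $r$-clustering is optimal if and only if there are an index $m$ and disjoint sets $S_i$ of sizes $a_i$ $(i\ne m)$ with the following two properties.*

(i) *For $i\ne m$ the vertices of $S_i$ are isolated in $H_i$.*

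(ii) *Consider the hypergraph on $V$ whose edges are the set $\bigcup_{i\ne m}S_i$ and those edges of $H_m$ that miss some $S_i$. It has at least $a_m+2$ connected components.*

For $a_1=\cdots=a_r=1$ this description parallels the case of equality for graphs found in [4]. In higher dimensions it depends on the assumption $r\ge3$ (Example 6.4).

The proof of Theorem 3.1 reduces (3.1) to a statement about common neighbours. For the other two theorems we show that nearly optimal representations, with one possible exception, almost isolate disjoint sets. An exact inequality for the edges through a fixed $(r-1)$-set then gives (3.3).

## 4. Proofs of the theorems

For a vertex $v$ of a hypergraph, let $N(v)$ be the union of the edges containing $v$. The first lemma compares the eigenvalue equations at the extreme coordinates of an eigenvector. This device is classical, see [1], and for graphs it is also used in [4].

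**Lemma 4.1.** *Every $r$-uniform hypergraph $H$ on at least two vertices has distinct vertices $s,t$ with $r\lambda_2(H)\ge|N(s)\cap N(t)|$.*

**Proof.** Let $x$ be an eigenvector for $\lambda_2$ with coordinate sum zero. Let it be largest at $s$ and smallest at $t$, so that $x_s>x_t$. We have $r(Bx)_u=\sum_{e\ni u}\sum_{v\in e}(x_u-x_v)$. Hence

$$r\lambda_2\,(x_s-x_t)\ge\sum_{v\in N(s)}(x_s-x_v)+\sum_{v\in N(t)}(x_v-x_t)\ge|N(s)\cap N(t)|\,(x_s-x_t).\qquad\square$$

**Lemma 4.2.** *Let $n\ge r\ge3$, and let $H_1,\dots,H_r$ be a clustering of $K_n^r$. For each $i$ choose two distinct vertices $s_i,t_i$, and let $\kappa_i=|N(s_i)\cap N(t_i)|$, computed in $H_i$. Then $\sum_i\kappa_i\ge r-1$.*

**Proof.** We say that the edges of $H_i$ have colour $i$. Suppose that $\sum_i\kappa_i\le r-2$. Then no edge of colour $i$ contains both $s_i$ and $t_i$, since such an edge would give $\kappa_i\ge r$.

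Let $W$ be the set of all the vertices $s_i,t_i$, and let $\Gamma$ be the multigraph on $W$ with the $r$ edges $s_it_i$. No $r$-set contains $W$, since it could have no colour. So $|W|=r+h$ with $1\le h\le r$. In a component of $\Gamma$ the number of vertices exceeds the number of edges by at most one, with equality only for a tree. Hence we can choose $h$ components $T_1,\dots,T_h$ of $\Gamma$ that are trees.

A *state* is a tuple $\omega=(w_1,\dots,w_h)$, where $w_l$ is a vertex of $T_l$. It determines the $r$-set $e(\omega)=W\setminus\{w_1,\dots,w_h\}$. If $e(\omega)$ has colour $i$, then one of $s_i,t_i$ equals some $w_l$, and $s_it_i$ is an edge of $T_l$. Moving $w_l$ to the other end of this edge gives a different state, the *successor* of $\omega$.

There are finitely many states, so the successor map has a cycle. Let $g\ge1$ be the number of coordinates that move during this cycle. Each of them makes a closed walk in a tree, and so crosses in both directions every tree edge that it uses. If $s_it_i$ is used, the cycle therefore contains states $\omega,\omega'$ for which $e(\omega)$ and $e(\omega')$ have colour $i$, with $s_i\in e(\omega)$ and $t_i\in e(\omega')$. These states differ in at most $g$ coordinates, whence

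$$\kappa_i\ge|e(\omega)\cap e(\omega')|\ge r-g.$$

At least $g$ edges of $\Gamma$ are used, so $g(r-g)\le r-2$. But $g(r-g)\ge r-1$ for $1\le g\le r-1$. Hence $g=h=r$. Thus the $2r$ vertices $s_i,t_i$ are distinct, and the cycle uses every edge of $\Gamma$.

Now consider the $2^r$ sets that contain one vertex from each pair $\{s_j,t_j\}$ and nothing else. Among those of colour $i$, let $\mathcal A_i$ be the family of sets containing $s_i$, and $\mathcal B_i$ the family of sets containing $t_i$. Both families are non-empty, because $s_it_i$ is used. Let $\alpha_i$ be the number of $j$ for which both $s_j$ and $t_j$ lie in $\bigcup\mathcal A_i$, and define $\beta_i$ from $\mathcal B_i$ in the same way. Then $|\mathcal A_i|\le2^{\alpha_i}$ and $|\mathcal B_i|\le2^{\beta_i}$.

Each of the two unions meets every pair $\{s_j,t_j\}$. So a pair counted by one of $\alpha_i,\beta_i$ supplies a vertex of $N(s_i)\cap N(t_i)$, and a pair counted by both supplies two. Hence $\alpha_i+\beta_i\le\kappa_i$. Repeated use of $2^x+2^y\le2^{x+y}+1$ for $x,y\ge0$ gives

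$$2^r\le\sum_{i=1}^r\bigl(2^{\alpha_i}+2^{\beta_i}\bigr)\le2^{r-2}+2r-1.$$

This is false for $r\ge3$. □

**Proof of Theorem 3.1.** Choose $s_i,t_i$ for $H_i$ by Lemma 4.1. By Lemma 4.2, $r\sum_i\lambda_2(H_i)\ge r-1$. For $n>r$ equality is attained, by Proposition 2.3(ii). □

In the rest of this section $\Phi$ refers to $K_n^r$, and $\Delta_i(u,v):=\|x_u^i-x_v^i\|^2$. Inequality (4.1) below is the vector form of a lemma of [4].

**Lemma 4.3.** *Let $2\le k\le r\le n$, and let $X_i$ be reduced representations of dimensions $a_i$. For every non-empty $R\subseteq V$,*

$$\sum_{\{u,v\}\subseteq R}\Delta_1(u,v)\Delta_2(u,v)\ge L(R,X_1)\,L(R,X_2). \tag{4.1}$$

*Furthermore,*

$$\Phi\ge\frac{a_3\cdots a_k}{2^{k-2}r^k}\binom{n-k}{r-k}\sum_{\{u,v\}\subseteq V}\min\{\Delta_1(u,v),\Delta_2(u,v)\}. \tag{4.2}$$

**Proof.** If $x,y\in\mathbb R^R$ have coordinate sum zero, expansion gives

$$\sum_{\{u,v\}\subseteq R}(x_u-x_v)^2(y_u-y_v)^2=|R|\sum_{v\in R}x_v^2y_v^2+\|x\|^2\|y\|^2+2\langle x,y\rangle^2.$$

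Centre the coordinates of $X_1$ and $X_2$ on $R$, and sum over all pairs of coordinates. This yields (4.1).

For a tuple $(u,v,w_3,\dots,w_k)\in V^k$, let $\tau$ be the least of the numbers $\Delta_1(u,v)$, $\Delta_2(u,v)$ and $\Delta_j(u,w_j)$, $j\ge3$. All of them are at most 2, so

$$\tau\ge\min\{\Delta_1(u,v),\Delta_2(u,v)\}\prod_{j\ge3}\frac{\Delta_j(u,w_j)}2.$$

At least $\binom{n-k}{r-k}$ edges contain all entries of the tuple, and by (2.2) each contributes at least $\tau/2$ to $\Phi$. Each edge contains the entries of $r^k$ tuples. Therefore $r^k\Phi\ge\frac12\binom{n-k}{r-k}\sum\tau$, the sum being over all tuples. Since $\sum_w\Delta_j(u,w)\ge a_j$ by (2.4), we obtain (4.2). □

**Lemma 4.4.** *Fix $2\le k\le r$ and $a_1,\dots,a_k$. Suppose that for infinitely many $n$ we are given reduced representations $X_i$ of $V=\{1,\dots,n\}$, of dimensions $a_i$, with $\Phi\le\rho A\binom n{r-k}$. After relabelling the vertices, passing to a subsequence and renumbering the pairs $(X_i,a_i)$, the following hold.*

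(i) $\Phi/\binom n{r-k}\to\rho A$.

(ii) *There are a number $\gamma>0$ and disjoint sets $S_1,\dots,S_k$, independent of $n$, with $|S_i|=a_i$ for $i<k$ and $|S_k|\le a_k$, such that for every $i$*

$$\|x_v^i\|\to1\ \ (v\in S_i),\qquad\|x_v^i\|\to0\ \ (v\in S_j,\ j\ne i),\qquad\|x_v^i\|^2\le1-\gamma\ \ (v\notin S_i).$$

**Proof.** Label the vertices so that $\sum_i\|x_v^i\|^2$ is non-increasing in $v$. Then

$$\|x_v^i\|^2\le\sigma/v. \tag{4.3}$$

By a diagonal argument we may assume that $\|x_v^i\|^2\to p_i(v)\in[0,1]$ for every $i$ and every fixed positive integer $v$. Let $U_i$ be the support of $p_i$, and put $\delta_i=a_i-\sum_vp_i(v)\ge0$. For fixed $l$ let $R_l=\{l+1,\dots,n\}$. Then

$$L(R_l,X_i)=\sum_{v>l}\|x_v^i\|^2-\frac1{n-l}\Bigl\|\sum_{v\le l}x_v^i\Bigr\|^2\ \longrightarrow\ a_i-\sum_{v\le l}p_i(v)\ \ge\ \delta_i. \tag{4.4}$$

By the hypothesis and (4.2), applied to any two of the representations,

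$$\sum_{\{u,v\}}\min\{\Delta_i(u,v),\Delta_j(u,v)\}=O(1)\qquad(i\ne j). \tag{4.5}$$

*Step 1: the sets $U_i$ are disjoint.* Suppose that $u\in U_i\cap U_j$ with $i\ne j$. By (4.3), both $\Delta_i(u,v)$ and $\Delta_j(u,v)$ exceed a positive constant for all but a bounded number of $v$, once $n$ is large. This contradicts (4.5).

*Step 2: at most one $\delta_i$ is positive.* For $u,v\in R_l$ we have $\Delta_i,\Delta_j\le4\sigma/l$, and so $\min\{\Delta_i,\Delta_j\}\ge l\Delta_i\Delta_j/(4\sigma)$. By (4.1) and (4.4), the lower limit of the sum in (4.5) is at least $l\delta_i\delta_j/(4\sigma)$. As $l$ is arbitrary, $\delta_i\delta_j=0$ for $i\ne j$. We renumber so that $\delta_i=0$ for $i<k$.

*Step 3: a lower bound for $\Phi$.* Fix $h$, and then fix $l\ge h$. We use edges of the two forms

$$\{v_1,\dots,v_k\}\cup F\qquad\text{and}\qquad\{v_1,\dots,v_{k-1}\}\cup F,$$

where $v_i\in U_i$, $v_i\le h$ and $F\subseteq R_l$. By Step 1 no edge is listed twice. For large $n$, every vertex $w$ of such an edge $e$, other than $v_i$, has $\|x_w^i\|^2\le\sigma/l$. So whenever $v_i$ occurs in $e$, (2.3) gives for large $n$

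$$L(e,X_i)\ge\rho\bigl(p_i(v_i)-3\sqrt{\sigma/l}\,\bigr). \tag{4.6}$$

This bounds the contribution of each edge of the first form. There are $\binom{n-l}{r-k}$ such edges for each choice of $v_1,\dots,v_k$.

An edge of the second form has $L(e,X_k)\le r\sigma/l$. If $l$ is large in terms of $h$, then by (4.6) this is the least of its $k$ variances. Fix $v_1,\dots,v_{k-1}$ and let $F$ run over the $(r-k+1)$-subsets of $R_l$. Each vertex of $R_l$ lies in $b=\binom{n-l-1}{r-k}$ of these sets, and each pair lies in $b(r-k)/(n-l-1)$ of them. Writing $x_v$ for $x_v^k$, we obtain from (2.1)

$$\begin{aligned}\sum_FL(e,X_k)&\ge\frac br\Bigl[\sum_{i<k}\sum_{w\in R_l}\|x_w-x_{v_i}\|^2+\frac{r-k}{n-l-1}\sum_{\{w,w'\}\subseteq R_l}\|x_w-x_{w'}\|^2\Bigr]\\&\ge\frac br\bigl[(k-1)+(r-k)\bigr]L(R_l,X_k)=\rho\,b\,L(R_l,X_k).\end{aligned}$$

Add the contributions of both forms. Let $n$, then $l$, and finally $h$ tend to infinity. With (4.4) and the convention $0\cdot\infty=0$, this gives

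$$\begin{aligned}\liminf\frac{\Phi}{\rho\binom n{r-k}}&\ge\sum_{(v_1,\dots,v_k)\in U_1\times\cdots\times U_k}\min_ip_i(v_i)\ +\ \delta_k\prod_{i<k}|U_i|\\&\ge a_1\cdots a_{k-1}(a_k-\delta_k)+\delta_k\,a_1\cdots a_{k-1}=A.\end{aligned} \tag{4.7}$$

In the second line we used $\min_ip_i(v_i)\ge\prod_ip_i(v_i)$, and $|U_i|\ge a_i$ for $i<k$. Together with the hypothesis this proves (i), and equality holds throughout (4.7).

*Step 4: the structure.* If $\delta_k>0$, equality forces $|U_i|=a_i$ for $i<k$, and so these $p_i$ take only the values 0 and 1. If $\delta_k=0$, then all $U_i$ are non-empty and $\min_ip_i(v_i)=\prod_ip_i(v_i)$ for every tuple. In that case at most one $p_i$ takes a value strictly between 0 and 1, and we may give it the index $k$.

In both cases put $S_i=\{v:p_i(v)=1\}$. These sets have the required sizes, and the two limits in (ii) follow from the definition of $p_i$ and Step 1. By (4.3) we have $\|x_v^i\|^2\le\frac12$ for $v\ge2\sigma$. Only finitely many other $v$ remain, so a suitable $\gamma$ exists after finitely many $n$ are discarded. □

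**Proof of Theorem 3.2.** For $k=1$, all eigenvalues of $K_n^r$ other than $\lambda_1$ equal $\frac nr\binom{n-2}{r-2}$, which gives (3.2). Let $k\ge2$. The upper bound is Proposition 2.3. If $Q\le(\rho A-\varepsilon)\binom n{r-k}$ held for some $\varepsilon>0$ and infinitely many $n$, then (2.6) would contradict Lemma 4.4(i). □

Now let $k=r$, and let $S_1,\dots,S_r$ be disjoint, possibly empty, sets with $|S_j|\le a_j$. We use three families of sets.

- $\mathcal T$ consists of the edges meeting every $S_j$. They have exactly one vertex in each.
- $\mathcal E_i$ consists of the edges that miss $S_i$ and meet every other $S_j$.
- $\mathcal C_i$ consists of the $(r-1)$-sets having one vertex in each $S_j$, $j\ne i$.

The families $\mathcal T,\mathcal E_1,\dots,\mathcal E_r$ are pairwise disjoint.

**Lemma 4.5.** *Let $r\ge3$ and $n>r\sigma$. Every reduced representation $X$ of dimension $a_i$ satisfies*

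$$\sum_{e\in\mathcal T}\min\{\rho,L(e,X)\}+\sum_{e\in\mathcal E_i}L(e,X)\ \ge\ \rho\,a_i|\mathcal C_i|+\sum_{C\in\mathcal C_i}L(C,X). \tag{4.8}$$

*If $S_i=\emptyset$, the term $\rho n\sum_{C\in\mathcal C_i}\|\bar x(C)\|^2$ may be added to the right-hand side.*

**Proof.** Fix $C\in\mathcal C_i$. Put $c=\bar x(C)$ and $K=\{w\in S_i:L(C+w,X)>\rho\}$. Let $P$ be the orthogonal projection of $\mathbb R^{a_i}$ onto the orthogonal complement of the vectors $x_w-c$, $w\in K$. By (2.4),

$$\sum_{w\in V\setminus K}\|x_w-c\|^2\ge\sum_{w\in V}\|P(x_w-c)\|^2\ge a_i-|K|+n\|Pc\|^2.$$

Together with (2.3) this gives

$$\begin{aligned}&\sum_{w\in S_i}\min\{\rho,L(C+w,X)\}+\sum_{w\notin C\cup S_i}L(C+w,X)\\&\qquad=\rho|K|+\rho\sum_{w\in V\setminus K}\|x_w-c\|^2+(n-r+1-|K|-\rho)\,L(C,X)\\&\qquad\ge\rho a_i+\rho n\|Pc\|^2+(n-r-a_i)\,L(C,X).\end{aligned} \tag{4.9}$$

If $S_i=\emptyset$, then $P$ is the identity, which accounts for the additional term in the lemma.

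Sum (4.9) over $C\in\mathcal C_i$. On the left every edge of $\mathcal T$ occurs once. An edge of $\mathcal E_i$ also occurs once, unless it has two vertices in some $S_j$. In that case it occurs twice, and $e=C\cup C'$ with $C,C'\in\mathcal C_i$ and $|C\cap C'|=r-2$. As $r\ge3$, we can pick $u\in C\cap C'$, and (2.1) gives

$$L(e,X)\le\sum_{v\in e}\|x_v-x_u\|^2\le(r-1)\bigl(L(C,X)+L(C',X)\bigr).$$

A given $C$ lies in at most $\sigma-a_i$ edges of this kind. After the second copies are subtracted, the coefficient of $L(C,X)$ on the right is at least

$$n-r-a_i-(r-1)(\sigma-a_i)\ge n-r\sigma\ge1,$$

where we used $\sigma\ge r$. □

**Proof of Theorem 3.3.** *Clusterings with property* (i). Let $n>r\sigma$, and suppose that (i) holds. Put $S_m=\emptyset$ and $S=\bigcup_iS_i$. Then $\Lambda_{a_i}(H_i)=0$ for $i\ne m$, and $H_m$ contains $\mathcal E_m$. By Lemma 4.5, a reduced representation $X$ of dimension $a_m$ satisfies $\sum_{e\in\mathcal E_m}L(e,X)\ge\rho A$, and equality requires that $X$ vanish on $S$. By (2.8) this condition is also sufficient.

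So the cost is at least $\rho A$. It equals $\rho A$ exactly when some such $X$ vanishes on $S$ and is constant on every edge of $H_m$ outside $\mathcal E_m$. If the hypergraph in (ii) has $z$ components, the functions with sum zero and these two properties form a space of dimension $\max\{z-2,0\}$. Thus, given (i), the cost equals $\rho A$ if and only if (ii) holds.

In view of Proposition 2.3(ii), it remains to show that for large $n$ every clustering of cost at most $\rho A$ has property (i). Suppose there are counterexamples for infinitely many $n$. Take optimal reduced representations $X_i$ of their clusters and apply Lemma 4.4 with $k=r$. From now on $S_1,\dots,S_r$ are the sets given by that lemma, and $n$ is a large member of the subsequence. For an edge $e$ of $H_i$ put $\operatorname{cost}(e)=L(e,X_i)$.

*Comparison of the variances.* If $u\in S_j$, then

$$\sum_{w\ne u}\langle x_u^j,x_w^j\rangle^2=\|x_u^j\|^2-\|x_u^j\|^4\to0.$$

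By (2.3) we therefore have, uniformly in $e$,

$$L(e,X_j)\ge\rho-o(1)\qquad\text{if }e\cap S_j\ne\emptyset. \tag{4.10}$$

An edge $e\in\mathcal E_i$ has the form $C+w$ with $C\in\mathcal C_i$ and $w\notin S_i$. By (2.3) and Lemma 4.4(ii), $L(e,X_i)\le\rho(1-\gamma)+o(1)$. Since $e$ meets every other $S_j$,

$$\operatorname{cost}(e)\ge L(e,X_i)\qquad(e\in\mathcal E_i), \tag{4.11}$$

and the inequality is strict unless $e$ belongs to $H_i$. We also have

$$\operatorname{cost}(e)\ge\min\{\rho,\operatorname{cost}(e)\}\ge\sum_{i=1}^r\min\{\rho,L(e,X_i)\}-(r-1)\rho\qquad(e\in\mathcal T). \tag{4.12}$$

*The exact bound.* Let $\mathcal R$ be the family of the remaining edges, namely those missing at least two of the sets $S_j$. Add up (4.11) and (4.12), and apply Lemma 4.5 to each $X_i$. Since $a_i|\mathcal C_i|=|\mathcal T|$ for $i<r$ and $a_r|\mathcal C_r|=A$, we get

$$\sum_e\operatorname{cost}(e)\ \ge\ \rho A+\sum_{i=1}^r\sum_{C\in\mathcal C_i}L(C,X_i)+\sum_{e\in\mathcal R}\operatorname{cost}(e).$$

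The left-hand side is at most $\rho A$. Hence all these inequalities are equalities, and we have:

(a) $X_i$ is constant on each member of $\mathcal C_i$;

(b) the edges of $\mathcal R$ have cost 0;

(c) the edges of $\mathcal E_i$ belong to $H_i$;

(d) the edges of $\mathcal T$ have cost at most $\rho$.

*At least $r-1$ of the $X_i$ isolate their sets.* Let $M=V\setminus\bigcup_jS_j$. Take $i\ne j$, and suppose that $F$ consists of one vertex from each $S_l$, $l\ne i,j$. Note that $F\ne\emptyset$. For distinct $u,v\in M$ the edge $F+u+v$ lies in $\mathcal R$. By (b) and (4.10) it belongs to $H_i$ or $H_j$, and the corresponding representation is constant on it. This divides the pairs in $M$ into a graph and its complement, one of which is connected. Hence

$$X_i\text{ or }X_j\text{ is constant on }M\cup F. \tag{4.13}$$

Furthermore, if $\mathcal C_i\ne\emptyset$, then (a) and $r-1\ge2$ show that $X_i$ is constant on $\bigcup_{l\ne i}S_l$.

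Suppose first that $S_r\ne\emptyset$. Then every $\mathcal C_i$ is non-empty, and (4.13) applies to every pair $i\ne j$. So all indices $i$, with at most one exception, have $X_i$ constant outside $S_i$.

Suppose next that $S_r=\emptyset$. Apply (4.13) with $i<r$ and $j=r$. If $X_r$ were constant on $M\cup F$, it would be constant on $V$, because $\mathcal C_r\ne\emptyset$. This is impossible. So $X_i$ is constant on $M\cup F$ for every choice of $F$, and hence it is constant outside $S_i$.

In both cases there are $r-1$ indices $i$ for which $X_i$ is constant outside $S_i$. For each of them $|S_i|=a_i$, and $X_i$ isolates $S_i$.

*Conclusion.* Let $i$ be one of these indices, and suppose that an edge $e$ of $H_i$ meets $S_i$. By (b) and (4.10), $e\notin\mathcal R$. By definition $e\notin\mathcal E_i$, and by (c) it lies in no other $\mathcal E_j$. So $e\in\mathcal T$, and (2.3) and (2.7) give

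$$\operatorname{cost}(e)=\rho\Bigl(1+\frac1{n-a_i}\Bigr)>\rho,$$

contrary to (d). Thus the vertices of $S_i$ are isolated in $H_i$, and the clustering has property (i). This contradiction completes the proof. □

## 5. Edge-clusterings of independent binary variables

In the statistical setting of [2, Section 5] the vertices are binary variables, and each observed object gives the edge formed by the variables equal to 1 on it. If the variables are independent and take both values with probability $\frac12$, then all subsets of $V$ are equally likely. The ideal sample is then the complete hypergraph $C_n$ of [2, Example 6.9], whose edges are all sets of at least two vertices.

Let $Z_1,\dots,Z_k$ be independent, with $Z_i$ binomially distributed with parameters $a_i$ and $\frac12$. Put

$$\mu:=\mathbb E\min_iZ_i=\sum_{t\ge1}\prod_{i=1}^k\mathbb P(Z_i\ge t).$$

**Theorem 5.1.** *For all positive integers $a_1,\dots,a_k$ and all $n>\sigma$,*

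$$\mu-\frac\sigma n\ \le\ 2^{-n}\,Q(C_n;a_1,\dots,a_k)\ \le\ \mu\Bigl(1+\frac1{n-\sigma}\Bigr).$$

**Proof.** Let $e$ be a uniformly random subset of $V$, and put $L(\emptyset,X)=0$. Then $2^{-n}\Phi=\mathbb E\min_iL(e,X_i)$.

*Upper bound.* Let the $X_i$ isolate disjoint sets $S_i$. By (2.1) and (2.7), $L(e,X_i)\le\bigl(1+\frac1{n-\sigma}\bigr)|e\cap S_i|$. The variables $|e\cap S_i|$ have the joint distribution of the $Z_i$.

*Lower bound.* For $e\ne\emptyset$ we have

$$L(e,X_i)=\sum_{v\in e}\|x_v^i\|^2-\frac1{|e|}\Bigl\|\sum_{v\in e}x_v^i\Bigr\|^2.$$

Given $|e|=t\ge1$, the subtracted term has expectation $a_i(n-t)/(n(n-1))\le a_i/n$. Hence

$$2^{-n}\Phi\ge\mathbb E\min_i\sum_{v\in e}\|x_v^i\|^2-\frac\sigma n.$$

The vector $(\|x_v^i\|^2)_{v\in V}$ has entries in $[0,1]$ and sum $a_i$, so it is a convex combination of indicator vectors of $a_i$-sets. The expectation on the right is concave in each of these $k$ vectors. It is therefore at least $\mathbb E\min_i|e\cap S_i|$ for some sets $S_i$ of sizes $a_i$, not necessarily disjoint. By Harris' inequality [8], the probability of an intersection of increasing events is at least the product of their probabilities. Applying this to the events $|e\cap S_i|\ge t$ and summing over $t\ge1$, we get $\mathbb E\min_i|e\cap S_i|\ge\mu$. □

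In particular, for fixed $k$ the least value of $\sum_i\lambda_2(H_i)$ over the $k$-clusterings of $C_n$ is $(1+O(1/n))\,2^{n-k}$. On independent variables, each further cluster of dimension 2 asymptotically halves the minimal cost.

## 6. Some remarks and examples

Up to a factor depending only on $r$, the lower bounds of Section 3 need no assumption that $n$ be large.

**Assertion 6.1.** *For $2\le k\le r\le n$ and $1\le a_i\le n-1$,*

$$Q(K_n^r;a_1,\dots,a_k)\ge\frac{a_1\cdots a_k}{2^{k-1}r^k}\binom{n-k}{r-k}.$$

**Proof.** Insert $\min\{\Delta_1,\Delta_2\}\ge\Delta_1\Delta_2/2$ into (4.2), and use (4.1) with $R=V$. □

**Example 6.2.** Every term of (3.1) can be less than $\rho$. Let $V=\{v_1,\dots,v_{r-2}\}\cup\{1,2,3,4\}$. Put an edge that misses some $v_i$ into $H_i$, for the least such $i$. These $r-2$ clusters are disconnected. The six remaining edges correspond to the pairs in $\{1,2,3,4\}$. Divide them between $H_{r-1}$ and $H_r$ according to the complementary paths $1234$ and $2413$. The vector with values $1,\frac1r,-\frac1r,-1$ along either path, and 0 elsewhere, has Rayleigh quotient $\rho-1/(r^2+1)$ in the corresponding cluster.

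**Example 6.3.** For $2\le k<r<n$ the direct analogue of the clusterings in Theorem 3.3 is not optimal. Let all $a_i=1$. Let $v_i$ be isolated in $H_i$ for $i<k$, and let $H_k$ consist of the edges containing the $(k-1)$-set $C=\{v_1,\dots,v_{k-1}\}$. Put $D=\binom{n-k}{r-k}$. The vectors with sum zero split into three subspaces, on each of which $B(H_k)$ is a scalar:

- those vanishing on $C$, with eigenvalue at most $D$;
- those vanishing outside $C$, with eigenvalue $\binom{n-k+1}{r-k+1}\ge D$;
- those constant on $C$ and on $V\setminus C$, with eigenvalue $nD/r$.

Hence the vector with values $1/\sqrt2$ and $-1/\sqrt2$ at two vertices $u,w\notin C$, and 0 elsewhere, is an optimal representation of $H_k$. An edge containing $C$, $u$ and $w$ has variance 1 in it. In the representation isolating $v_1$ the same edge has variance $\rho n/(n-1)<1$. Moving this edge to $H_1$ lowers the cost.

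**Example 6.4.** For $r=2$ a total cost of $\rho A$ can be shared between the clusters. Let $n\ge5$ and $a_1=a_2=2$. Form $G$ from the complete graph on $n-3$ vertices by adding in turn an isolated vertex, a vertex joined to all previous ones, and another isolated vertex. The spectrum of $B(G)$ begins with $0,0,\frac12$, and that of the complement begins with $0,\frac12,1$. The two costs are $\frac12$ and $\frac32$, with sum $\rho A=2$.

Finally, we do not know whether (3.3) holds for every $n>a_1+\cdots+a_r$, which is the range of the construction in Proposition 2.3(ii). Theorem 3.1 shows that it does when all $a_i=1$. The smallest $n$ in this range is of particular interest. For $r=2$ and $a_1+a_2=n-1$, the inequality $\Lambda_{a_1}(G)+\Lambda_{a_2}(\overline G)\ge a_1a_2/2$ says that the $a_2$ largest eigenvalues of the usual Laplacian of $G$ add up to at most $|E(G)|+\binom{a_2+1}2$. This is Brouwer's inequality, recently proved by Kothari and Tudose [9]. A proof of (3.3) for $n=a_1+\cdots+a_r+1$ would extend it to hypergraphs.
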